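# Pairwise Social Recommendations for All Users – Accurate and Private?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Machanavajjhala, Korolova and Das Sarma showed that, for a broad class of utility functions, even one private and accurate social recommendation requires logarithmic degree. A real system makes recommendations to all $n$ users. For general utility functions, the known guarantees in that setting require degree about $\sqrt n$.

We show that polylogarithmic degree suffices for every *pairwise* utility of bounded depth. Such a utility takes values in $[0,1]$ and is built by repeatedly comparing two friend lists, using arbitrary rules that are Lipschitz in Jaccard distance. On graphs of minimum degree $d$, all $n^2$ utilities can be published under $(\epsilon,\delta)$ edge differential privacy with additive error $\mathrm{polylog}(n/\delta)/(\epsilon\sqrt d)$. The algorithm takes time exponential in the degree.

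We prove three lower bounds for degrees up to order $n^{1/3}$. With $\delta=0$, some pairwise utilities cannot be served accurately at all. For small constant $\epsilon$, the rate $1/\sqrt d$ is optimal up to logarithms. For $\epsilon=O(1/\log^2 n)$, the pairwise structure cannot be replaced by stability under editing a small fraction of every friend list.

## 1. INTRODUCTION

A social recommender chooses what to show a user by examining other people's connections, so its suggestions may reveal those connections. Machanavajjhala, Korolova and Das Sarma [18] asked when accuracy and privacy can coexist. Their main bound is generic. For any utility function satisfying two natural axioms, a recommendation of constant accuracy under $\epsilon$-differential privacy requires maximum degree $\Omega(\log n/\epsilon)$. They expected multiple recommendations to be harder, and asked about other utility functions and weaker notions of privacy.

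This leaves open whether low degree is the main obstacle. Suppose everyone has many friends, and the utility changes little when a few friendships do. One user can then be served by the exponential mechanism. However, a single friend list may be compared with each of the other $n-1$ lists, and the recipients may pool what they learn. Standard composition charges a factor of $\sqrt n$ for this. If that charge were necessary, a growing network would eventually make private recommendation impossible even for well-connected users.

We show that the charge can be avoided for a general class of utilities. We use no linearity, low rank or other algebraic structure.

**Our Contributions.** All edges are sensitive, and the attacker sees every recommendation.

- For every pairwise utility of depth $R$, we publish all utilities with additive error $O(R^2\log^{7/2}(nR/\delta)/(\epsilon\sqrt d))$ on graphs of minimum degree $d$. For constant $R$ and $\epsilon$ and polynomially small $\delta$, every user whose best candidate has constant utility gets accuracy $1-o(1)$ once $d=\omega(\log^7 n)$. (Section 4)
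- We answer any $k$ sensitivity-one queries, each reading a constant number of lists of length at most $D$, with error $D^{1-\Omega(1)}\mathrm{polylog}(nk/\delta)/\epsilon$. Each list may appear in any number of queries. (Section 4)
- We apply the first result to SimRank and to nonlinear recursive similarities based on matching and optimal transport. (Section 5)
- Both upper bounds come from one mechanism. It replaces friend lists by public stand-ins, always choosing the list that has been exposed the most. (Section 6)
- We show that the main theorem needs $\delta>0$, that its dependence on $d$ is optimal for small constant $\epsilon$, and that it does not extend to all stable utilities. The utilities in these lower bounds satisfy the exchangeability axiom of [18]. (Section 7)

Sections 2 and 3 cover related work and the model. Complete proofs are in the appendices.

## 2. RELATED WORK

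Later work on private recommendation has mostly treated particular scores or particular attackers. Epasto et al. [11] and Wei et al. [23] study personalized PageRank. De and Chakrabarti [4] study link prediction with protected node pairs. Razeghi and Rahimi [20] release similarity vectors and Gram matrices. For linear queries, Ghazi et al. obtain small relative error [12] and study per-attribute privacy [13]. These results do not cover arbitrary functions of two private lists.

The general tools for nonlinear queries are composition, the median mechanism [21] and boosting for queries [9]; see [8]. Consider pair scores in $[0,1]$ with sensitivity $O(1/d)$ on a $d$-regular graph. Composition gives error about $\sqrt n/(\epsilon d)$. The other two tools treat the graph as one database and give about $\sqrt{nd}/(\epsilon d)$. All three are vacuous for $d\le\sqrt n$.

The closest work in technique is that of Hsu, Roth and Ullman [15], who protect one database of $N$ records together with the queries asked of it. They obtain error $\tilde O(N^{-1/2})$ for linear queries and $\tilde O(N^{-1/10})$ for queries of sensitivity $1/N$. We borrow their idea of fitting most queries and treating the exceptions separately. In our problem there are $n$ databases, and each also determines queries asked of all the others, so the cost to each one must be controlled across $n$ fits.

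Our reweighting follows Clarkson [1] and [9]. Charging mainly for tests that succeed is familiar from the sparse vector technique and its extensions [2, 8]. Our order of elimination is the greedy strategy for the cup game of Dietz and Sleator [5]. The lower bounds use packing [3, 14], reconstruction from Hadamard queries [6, 10] and expander parity checks [22].

## 3. MODEL

### 3.1 Recommending to All Users

Let $V$ be a public set of $n\ge2$ nodes. A directed graph is a tuple $x=(x_v)_{v\in V}$, where $x_v\subseteq V$ is the *list* of out-neighbors of $v$. The degree of $v$ is $d_v=|x_v|$.

A utility function assigns a value $u_{rv}(x)\in[0,1]$ to recommending $v$ to $r$. A recommendation algorithm outputs one node for every user $r$. The *regret* of $r$ is $\max_v u_{rv}$ minus the utility of the node it receives. Its *accuracy* is the utility it receives divided by $\max_v u_{rv}$.

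### 3.2 Privacy Definition

An *edit* adds one entry to one list or removes one.

DEFINITION 1. *An algorithm $M$ is $(\epsilon,\delta)$-differentially private if, for all $x,x'$ that differ by one edit and all sets $S$ of outputs,*
$$\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]+\delta. \tag{1}$$

The case $\delta=0$, *pure* privacy [7], is the one studied in [18]. In the upper bounds we assume $0<\epsilon\le1$ and $0<\delta\le1/2$. An undirected edge is two edits, so the upper bounds also hold for undirected graphs, with other constants. We write $\mathrm{Lap}(b)$ for Laplace noise of scale $b$, and use basic composition and group privacy [8].

### 3.3 Problem Statement

We want an algorithm that is private on all graphs, and that gives every user small regret on graphs of large enough degree. It suffices to publish estimates of all the utilities. If each is within $\eta$ of the truth, recommending the node with the largest estimate has regret at most $2\eta$.

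## 4. GENERIC ACCURACY GUARANTEES

### 4.1 Properties of Utility Functions

We compare lists by the Jaccard metric $J(A,A')=|A\triangle A'|/|A\cup A'|$, with $J(\emptyset,\emptyset)=0$. The first property below implies the exchangeability axiom of [18]. Our upper bounds do not need it, and our lower bounds respect it.

AXIOM 1 (EXCHANGEABILITY). *For every permutation $\pi$ of $V$, $u_{\pi(r)\pi(v)}(\pi x)=u_{rv}(x)$.*

AXIOM 2 (RESILIENCE). *For all $x,x',r,v$, $|u_{rv}(x)-u_{rv}(x')|\le\max_a J(x_a,x'_a)$.*

We will often use *Lipschitz extension*: a 1-Lipschitz function $f$ on a subset $X$ of a finite metric space extends to the 1-Lipschitz function $\min_{y\in X}(f(y)+\mathrm{dist}(\cdot,y))$. The extension may be clipped to $[0,1]$.

For example, a resilient utility restricted to graphs of minimum degree at least $d$ extends to a function of sensitivity $1/d$. On those graphs, the exponential mechanism [19] therefore serves *one* user with pure privacy and expected regret $O(\log n/(\epsilon d))$. To serve all users we need more structure.

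DEFINITION 2 (PAIRWISE UTILITY). *A utility is pairwise of depth $R$ if it equals $s^R$, where $s^0\in[0,1]^{V\times V}$ is public and*
$$s^i_{rv}=\Phi^i_{rv}(x_r,x_v;s^{i-1}).$$
*The rules $\Phi^i_{rv}$ are arbitrary public functions with values in $[0,1]$ that satisfy*
$$|\Phi(A,B;s)-\Phi(A',B';s')|\le J(A,A')+J(B,B')+\|s-s'\|_\infty. \tag{2}$$
*The utility is local if each $\Phi^i_{rv}(A,B;s)$ reads $s$ only on pairs from $A\cup B\cup\{r,v\}$.*

The Jaccard coefficient $1-J(x_r,x_v)$ has depth one. So does any Lipschitz comparison of two lists that uses public attributes of their members. At greater depth a utility can depend on the whole graph. Dividing a pairwise utility of depth $R$ by $2R$ makes it resilient.

### 4.2 General Upper Bound

THEOREM 1. *For every pairwise utility $u$ of depth $R$ there is an $(\epsilon,\delta)$-differentially private algorithm whose output $\hat u$ satisfies, with probability at least $1-\delta$ and for all $r,v$ simultaneously,*
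$$|\hat u_{rv}-u_{rv}|\le\eta=\frac{C R^2\log^{7/2}(nR/\delta)}{\epsilon\sqrt d}.$$
*Here $C$ is an absolute constant and $d$ is the minimum degree. If $R=1$, then $d$ may be replaced by $\min(d_r,d_v)$. If $u$ is local, it may be replaced by the minimum degree among nodes reachable from $r$ or $v$ in at most $R-1$ steps.*

COROLLARY 1. *On graphs of minimum degree $d$, with probability at least $1-\delta$, every user $r$ receives accuracy at least $1-2\eta/\max_v u_{rv}$.*

We sketch the proof for $R=1$ and regular graphs, ignoring logarithms. Noise of size $1/\sqrt d$ allows each list to take part in about $d$ noisy answers. Each list appears in about $n$ scores, so most scores must be predicted.

Fix a user $r$. We look for a few public stand-ins for $x_r$ whose median predicts the scores of $r$. They cannot predict every score: if $x_v=x_r$, a stand-in that preserves the overlap of these two lists reveals both. We therefore *open* some scores, by answering them with noise, and fit a stand-in to those answers. Badly predicted scores become more likely to be opened. A list has only about $d$ bits, so about $d$ openings suffice. The remaining scores can then be evaluated without $x_r$.

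Each opening also exposes a second user, and the same user might be exposed during all $n$ eliminations. To prevent this, we always eliminate the user who has been exposed most. A potential argument shows that nobody's exposure exceeds the cost of one elimination by more than a logarithmic factor.

The method also handles queries that read several lists, and many queries on the same lists.

THEOREM 2. *Fix $w\ge1$ and a public degree bound $D$. Suppose each of $k$ real-valued queries depends on the lists of a public set of at most $w$ nodes, and changes by at most $1$ under an edit. There is an $(\epsilon,\delta)$-differentially private algorithm that, on every graph of maximum degree at most $D$, answers all the queries with error at most*
$$D^{\,1-1/(3^{w-1}+1)}\cdot\frac{C_w\log^{O(w)}(nk/\delta)}{\epsilon}$$
*with probability at least $1-\delta$. The constant $C_w$ depends only on $w$.*

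The trivial error is $wD$. Choosing a graph that best fits the answers gives a synthetic graph with at most twice the stated error.

## 5. SPECIFIC UTILITY GUARANTEES

Many scores formalize the idea that two users are similar if their friends are similar. Fix $\gamma\in(0,1)$ and let $s^0$ be the identity matrix. Put $s^i_{rr}=1$, and $s^i_{rv}=\gamma\,\Gamma(x_r,x_v;s^{i-1})$ for $r\ne v$. Here $\Gamma(A,B;s)$ is $0$ if either list is empty, and otherwise is one of the following.

- **Averaging.** The mean of $s$ over $A\times B$. This gives SimRank [16].
- **Matching.** The maximum $s$-weight of a matching between $A$ and $B$, divided by $\max(|A|,|B|)$. RoleSim [17] uses this comparison.
- **Transport.** The maximum of $\mathbb E\,s_{ab}$ over couplings of the uniform distributions on $A$ and $B$.

All three give local, exchangeable pairwise utilities. For these utilities, a low-degree node matters only in proportion to the chance of walking to it.

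COROLLARY 2. *Let $e(a)=\min\{1,\,CR\log^{7/2}(nR/\delta)/(\epsilon\sqrt{d_a})\}$. Let $T$ average a function over a node's list, giving $0$ on an empty list. For each of the three utilities, the algorithm of Theorem 1 satisfies, with probability at least $1-\delta$ and for all $r,v$,*
$$|\hat u_{rv}-s^R_{rv}|\le\sum_{i=0}^{R-1}\gamma^i\big((T^ie)(r)+(T^ie)(v)\big).$$

Each recursion is a contraction, so $s^R$ is within $\gamma^R$ of its limit.

## 6. PRIVACY-PRESERVING ALGORITHM

We describe the mechanism for blocks of users. For Theorem 1 every block is a single user.

Fix $w$, and let $\lambda=C_w\lceil\ln(nk/\delta)\rceil$ for a large enough integer $C_w$. The public input is as follows.

- Integer bounds $1\le D_v\le n$. A graph is *admissible* if $d_v\le D_v$ for all $v$.
- Real-valued queries $f_1,\dots,f_k$, defined on all graphs. An edit to $x_a$ changes each query by at most $c_a$.
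- For each query, a *scope* of at most $w$ *blocks*. A block is a nonempty set of at most $w$ nodes, and blocks may overlap. A query depends only on the lists of nodes in its scope.
- For each block $B$ that occurs in a scope, a *width* $H_B$ with $\lambda\sum_{v\in B}D_v\le H_B\le\lambda wn$.
- An integer cap $t$ with $1\le t\le\min_B H_B$, and a scale $\sigma>0$.

Let $Y_B$ be the set of admissible assignments of lists to the nodes of $B$. Then $|Y_B|\le\prod_{v\in B}(n+1)^{D_v}\le e^{H_B}$. For $y\in Y_B$, let $f_j(y,x_{-B})$ be the value of $f_j$ when $y$ replaces the lists of $B$. Write $[z]$ for $z$ clipped to $[0,1]$.

DEFINITION 3. ***Elimination mechanism.*** All queries start *live*. The *load* $Q(B)$ is the number of queries opened so far while $B$ was in their scope. Each block gets one turn. The next turn goes to the waiting block with the largest $Q(B)/H_B$, with ties broken in a fixed order.

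In the turn of $B$, a query is *active* if it is live and has $B$ in its scope. Give each active query odds $o_j=1/k$. Then run rounds $i=1,\dots,L$, where $L=4\lambda+3$:

1. **Test.** Go through the active queries in order, and *open* query $j$ with probability $p_j=o_j/(1+o_j)$. An opened query receives the public answer $b_j=f_j(x)+\mathrm{Lap}(\sigma/\lambda)$ and ceases to be live. As soon as $t$ queries opened in this turn have the same other block $B'$ in their scopes, *link* $B$ with $B'$. All live queries with both blocks in their scope are then *set aside* and cease to be live.

2. **Fit.** Publish $y_i\in Y_B$, drawn with probability proportional to $e^{-\mathrm{loss}(y)}$, where
$$\mathrm{loss}(y)=\sum_{j\text{ opened in this round}}\left[\frac{|f_j(y,x_{-B})-b_j|}{\sigma}-1\right].$$

3. **Reweight.** Multiply the odds of each active query by $e^{\phi_j(y_i)}$, where
$$\phi_j(y)=\left[\frac{|f_j(y,x_{-B})-f_j(x)|}{\sigma}-3\right].$$

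At the end of the turn, replace each active query by the function $x\mapsto\mathrm{median}_i\,f_j(y_i,x_{-B})$, and delete $B$ from its scope. A query with empty scope is a constant, which is its answer.

The output is the transcript of test outcomes, noisy answers and stand-ins $y_i$. The odds are never published.

Let $\Lambda=60wL^2\lambda$. For a node $a$, let $\mu_a$ be the number of blocks containing it and $W_a$ their total width.

LEMMA 1. *If $x$ is admissible, then with probability at least $1-\delta/2$:*

*(a) every query that is not set aside is answered within $4w\sigma$;*

*(b) every block has final load $Q(B)\le\Lambda H_B$, and is linked with at most $w\Lambda H_B/t$ blocks.*

LEMMA 2. *Let $x$ be admissible, and let $x'$ differ from it by one edit to $x_a$. Inequality (1) holds for the transcript if*
$$\sigma^2\ge 8\lambda\,(36L^2+4\mu_at)\,\Lambda W_ac_a^2/\epsilon^2. \tag{3}$$
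*If every scope has just one block, the term $4\mu_at$ may be omitted.*

The number of queries that read $x_a$ enters (3) only through the logarithm in $\lambda$. We prove the lemmas in Appendix A and deduce Theorems 1 and 2 in Appendix B.

## 7. PRIVACY LOWER BOUNDS

In this section $n$ is sufficiently large and $2\le d\le n^{1/3}$. The hard graphs have all degrees between $d$ and $201d$. On these graphs each user has only a constant number of candidates with positive utility, as in the concentration axiom of [18]. The constants $c,\kappa>0$ are absolute. Proofs are in Appendix D.

### 7.1 Pure Privacy

THEOREM 3. *Fix an integer $q\ge2$. For $n$ large enough in terms of $q$, there are an exchangeable pairwise utility of depth two and a family of graphs on which every user's best utility is $\kappa$, with the following property. If $\epsilon\le(\log_q n)/(64q^3)$, every $(\epsilon,0)$-differentially private algorithm has expected average accuracy at most $3/q$ on some graph in the family.*

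Take constant $\epsilon$ and $d=\omega(\log^7n)$. Any one user of these graphs can be served with accuracy $1-o(1)$ under pure privacy. By Corollary 1, all users can be served with accuracy $1-o(1)$ when $\delta=n^{-10}$. Under pure privacy, serving them all remains impossible even at degree $n^{1/3}$.

### 7.2 Dependence on the Degree

THEOREM 4. *There is an exchangeable pairwise utility of depth two such that, for $\delta\le\epsilon\le1/200$, every $(\epsilon,\delta)$-differentially private algorithm has expected average regret at least $c/\sqrt d$ on some hard graph.*

### 7.3 Resilience Is Not Enough

THEOREM 5. *There is an exchangeable resilient utility such that, for $\delta\le\epsilon\le1/(200\log_2^2n)$, every $(\epsilon,\delta)$-differentially private algorithm has expected average regret at least $c$ on some hard graph.*

Hence no regret bound of the form $\mathrm{poly}(\log(n/\delta),1/\epsilon)/d^{\Omega(1)}$ holds for all resilient utilities.

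## 8. EXTENSIONS AND FUTURE WORK

Our mechanism enumerates possible friend lists, so it takes time exponential in the degree. Efficient versions for the matching and transport scores would be valuable.

The error is additive. It gives a useful multiplicative guarantee only when a user's best utility exceeds $2\eta$, which often fails for diffuse scores such as PageRank. We have not optimized the logarithmic factors or the dependence on $\epsilon$ and $R$.

Two structural questions remain. We do not know whether the error in Theorem 2 can be reduced to about $\sqrt D$ for every fixed $w$. We also do not know whether Theorem 5 holds for constant $\epsilon$.

## 9. REFERENCES

[1] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[2] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. In *NeurIPS*, 2023.

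[3] Anindya De. Lower bounds in differential privacy. In *TCC*, 2012.

[4] Abir De and S. Chakrabarti. Differentially private link prediction with protected connections. arXiv:1908.04849.

[5] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, 1987.

[6] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[8] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[9] C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[10] C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 2008.

[11] A. Epasto, V. Mirrokni, B. Perozzi, A. Tsitsulin, and P. Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. arXiv:2207.06944.

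[12] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.

[13] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053.

[14] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[15] J. Hsu, A. Roth, and J. Ullman. Differential privacy for the analyst via private equilibrium computation. In *STOC*, 2013.

[16] G. Jeh and J. Widom. SimRank: A measure of structural-context similarity. In *KDD*, 2002.

[17] R. Jin, V. Lee, and H. Hong. Axiomatic ranking of network role similarity. In *KDD*, 2011.

[18] A. Machanavajjhala, A. Korolova, and A. Das Sarma. Personalized social recommendations – accurate or private? *PVLDB*, 2011. arXiv:1105.4254.

[19] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

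[20] B. Razeghi and P. Rahimi. ScoreShield: Differentially private release of similarity scores. arXiv:2607.25041.

[21] A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. In *STOC*, 2010.

[22] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

[23] R. Wei, E. Chien, and P. Li. Differentially private graph diffusion with applications in personalized PageRanks. arXiv:2407.00077.

# APPENDIX

## A. PROOFS FOR THE ELIMINATION MECHANISM

There are at most $wk$ blocks. We choose $C_w$ so that $\lambda\ge3$ and $e^\lambda$ is at least each of $n+1$, $\sum_BH_B$ and $20wkL/\delta$.

Substituting fixed lists and taking medians preserve the sensitivity bounds $c_a$. The current version of a query depends only on the lists in its current scope. Within a turn, $f_j$ denotes the version at the start of that turn.

CLAIM 1. *Finitely many coins $I_j\in\{0,1\}$ are tossed in sequence. The probability $p_j$ of $I_j=1$ and a weight $\phi_j\in[0,1]$ are determined before toss $j$. For $z>0$, each of the following fails with probability at most $e^{-z}$:*
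$$\sum p_j\phi_j\le2\Big(\sum I_j\phi_j+z\Big),\qquad \sum I_j\le2\sum p_j+z.$$

PROOF. Given the past, $\mathbb E e^{-I_j\phi_j}=1-p_j(1-e^{-\phi_j})\le e^{-p_j\phi_j/2}$ and $\mathbb Ee^{I_j}\le e^{2p_j}$. So $\exp\sum(p_j\phi_j/2-I_j\phi_j)$ and $\exp\sum(I_j-2p_j)$ have expectation at most $1$. Apply Markov's inequality. □

**Proof of Lemma 1**

PROOF. Consider the following events, where $B$ is the block whose turn it is.

- (E1) Every Laplace variable has absolute value at most $\sigma$.
- (E2) Every query tested with odds above $e^\lambda$ is opened.
- (E3) In every round, $\mathrm{loss}(y_i)\le2H_B$.
- (E4) In every round and for every $y\in Y_B$, $\sum_{\text{tested}}p_j\phi_j(y)\le2\sum_{\text{opened}}\phi_j(y)+4H_B$.
- (E5) In every turn, the number of openings is at most $\lambda$ plus twice the sum of the probabilities of all its tests.

A single instance of (E1), (E2) or (E5) fails with probability at most $e^{-\lambda}$. So does one round of (E4), by Claim 1 with $z=2H_B\ge H_B+\lambda$ and a union bound over $Y_B$. If a round satisfies (E1), the true lists $x_B\in Y_B$ have loss zero. Then (E3) fails in that round with probability at most $|Y_B|e^{-2H_B}\le e^{-\lambda}$. There are at most $10wkL$ instances in all, so all the events hold with probability at least $1-\delta/2$. Assume that they do.

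*Accuracy.* Suppose query $j$ is still active at the end of a turn. By (E2), its odds in round $L$ were at most $e^\lambda$. Hence $\sum_{i<L}\phi_j(y_i)\le\lambda+\ln k\le2\lambda$, and $\phi_j(y_i)=1$ in at most $2\lambda+1<L/2$ rounds. In every other round, $|f_j(y_i,x_{-B})-f_j(x)|<4\sigma$. So the median changes the value at $x$ by at most $4\sigma$. An answered query is either replaced at most $w$ times, or replaced at most $w-1$ times and then opened. This proves (a).

*Openings in one turn.* If $j$ is opened and $\phi_j(y)>0$, then $|f_j(y,x_{-B})-b_j|>2\sigma$ by (E1), so $j$ contributes $1$ to $\mathrm{loss}(y)$. By (E3), $\sum_{\text{opened}}\phi_j(y_i)\le2H_B$. By (E4),
$$\sum_{\text{tested}}p_j\phi_j(y_i)\le8H_B.$$
Every query still active after the round was tested in it. Reweighting multiplies its $p_j$ by at most $e^{\phi_j(y_i)}\le1+2\phi_j(y_i)$. So the sum of $p_j$ over active queries starts below $1$ and grows by at most $16H_B$ per round. The total over the turn is at most $8L(L+1)H_B\le9L^2H_B$. By (E5), the turn has at most $KH_B$ openings, where $K=20L^2$.

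*Loads.* Define
$$h(B)=\frac{Q(B)}{2wKH_B},\qquad \Psi=\sum_{B\text{ waiting}}H_Be^{h(B)}.$$
Consider the turn of $B$, and let $h^*$ be the value of $h(B)$ when it begins. By the choice of $B$, every waiting block has $h\le h^*$ at that time.

During the turn, another waiting block $B'$ gains load $\Delta(B')\le t\le H_{B'}$, so $h(B')$ grows by at most $1$. Since $e^z-1\le2z$ on $[0,1]$, its term in $\Psi$ grows by at most $e^{h^*}\Delta(B')/(wK)$. Also $\sum_{B'}\Delta(B')\le wKH_B$. The other terms therefore grow by at most $e^{h^*}H_B$ in total, which is exactly the term that leaves the sum.

Thus $\Psi$ never increases between turns, and $\Psi\le\sum_BH_B\le e^\lambda$. Every block begins its turn with $h(B)\le\lambda$. After its turn it is in no live scope, so
$$Q(B)\le(2wK\lambda+K)H_B\le\Lambda H_B.$$
Each link at $B$ requires $t$ openings counted in $Q(B)$, and each opening counts toward at most $w$ such links. This proves (b). □

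**Proof of Lemma 2**

PROOF. If $a$ lies in no block there is nothing to prove. Otherwise write $c,\mu,W$ for $c_a,\mu_a,W_a$.

A prefix of the transcript determines the next step and the current queries and scopes. Together with the input, it also determines the odds. For each step let $Z$ be the log-ratio of the conditional likelihoods of its outcome under $x$ and $x'$. All probabilities below are under $x$, and $\mathbb E Z^2$ is conditional on the prefix.

Call a query *exposed* while its scope has a block containing $a$. Tests and answers of unexposed queries have $Z=0$. Put $\xi=2Lc/\sigma$, which is at most $1$ by (3). There are three other kinds of step.

*Testing an exposed query.* Each $\phi_j(y_i)$ differs by at most $2c/\sigma$ between $x$ and $x'$. So the log-odds differ by some $z$ with $|z|\le\xi$, and $|Z|\le\xi$. If the query is not opened, then $Z=\ln(1-p+pe^z)$, where $p$ is its opening probability under $x$. This lies between $pz$ and $p(e^z-1)$, so $|Z|\le2p\xi$. Therefore
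$$\mathbb EZ^2\le p\xi^2+4(1-p)p^2\xi^2\le2p\xi^2.$$

*Answering an exposed query.* Here $|Z|\le c\lambda/\sigma\le\xi$.

*Fitting in the turn of $B$.* If $a\in B$, then given the answers the loss does not depend on $x_a$, and $Z=0$. Otherwise let $m$ be the number of exposed queries opened in this round. Every loss differs by at most $mc/\sigma$, so $|Z|\le2mc/\sigma$. The cap always ensures $m\le\mu t$. If all scopes have one block, then $m=0$.

By Lemma 1(b), with probability at least $1-\delta/2$ there are at most $\Lambda W$ exposed openings. By Claim 1, except with further probability $e^{-\lambda}$, the probabilities of all exposed tests then sum to at most $2(\Lambda W+\lambda)\le4\Lambda W$. On these events,
$$\sum\mathbb EZ^2\le9\xi^2\Lambda W+\frac{4c^2}{\sigma^2}\,\mu t\,\Lambda W=:V_0 .$$
By (3), $V_0\le\epsilon^2/(8\lambda)$.

Let $\theta=2\lambda/\epsilon\ge1$. Since $\mu t\le W$, every step always has $Z^2\le V_0/\Lambda\le1/\theta^2$. Using $\mathbb Ee^{-Z}=1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
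$$\mathbb Ee^{\theta Z}=\mathbb E\big(e^{\theta Z}+\theta(e^{-Z}-1)\big)\le1+2\theta^2\,\mathbb EZ^2.$$
So $\exp(\theta\sum Z-2\theta^2\sum\mathbb EZ^2)$ has expectation at most $1$. Markov's inequality gives
$$\Pr\Big[\sum Z>\epsilon\text{ and }\sum\mathbb EZ^2\le V_0\Big]\le e^{-\theta\epsilon+2\theta^2V_0}\le e^{-\lambda}.$$
The likelihood ratio of the transcript therefore exceeds $e^\epsilon$ with probability at most $\delta/2+2e^{-\lambda}\le\delta$. This implies (1). □

## B. PROOFS FOR THE GENERAL BOUNDS

**Proof of Theorem 1**

PROOF. First let $R=1$, and write $\Phi_{rv}(A,B)$ for the rule with its public third argument fixed. Take $k=n^2$ and $w=2$, and define $\lambda$ using $\delta/2$.

Publish $D_v=\lceil d_v+\mathrm{Lap}(2/\epsilon)+2\lambda/\epsilon\rceil$, clipped to $[1,n]$. This step is $(\epsilon/2,0)$-private. With probability at least $1-ne^{-\lambda}\ge1-\delta/2$,
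$$d_v\le D_v\le d_v+5\lambda/\epsilon\quad\text{for all }v. \tag{4}$$

Restrict $\Phi_{rv}$ to pairs with $D_r/2\le|A|\le D_r$ and $D_v/2\le|B|\le D_v$. By (2), it is 1-Lipschitz there for the metric $2|A\triangle A'|/D_r+2|B\triangle B'|/D_v$. Let $\tilde\Phi_{rv}$ be its Lipschitz extension to all pairs of lists, and put
$$f_{rv}(x)=\sqrt{\min(D_r,D_v)}\;\tilde\Phi_{rv}(x_r,x_v).$$
We may take $c_a=4/\sqrt{D_a}$, which also covers the queries with $r=v$.

Run the elimination mechanism with singleton blocks, widths $H_{\{v\}}=\lambda D_v$ and $t=3$. Two distinct nodes share only two queries, so no query is set aside. We have $\mu_a=1$, $W_ac_a^2=16\lambda$ and $\Lambda=O(\lambda^3)$. So some $\sigma=O(\lambda^{7/2}/\epsilon)$ satisfies (3) with $\epsilon/2$ in place of $\epsilon$. Divide each answer by $\sqrt{\min(D_r,D_v)}$ and clip it to $[0,1]$.

For privacy, fix $x$ and $x'$. For each outcome $(D_v)$ that makes $x$ admissible, Lemma 2 gives (1) with parameters $(\epsilon/2,\delta/2)$. The other outcomes have probability at most $\delta/2$ under $x$. Summing over the outcomes, and using the privacy of the first step, gives (1) with $(\epsilon,\delta)$.

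For accuracy, assume (4) and Lemma 1(a). If $d_r,d_v\ge5\lambda/\epsilon$, then $\tilde\Phi_{rv}$ and $\Phi_{rv}$ agree at $(x_r,x_v)$, and the error is at most $8\sigma/\sqrt{\min(d_r,d_v)}$. Otherwise the claimed bound exceeds $1$. This proves the case $R=1$.

For general $R$, run this algorithm $R$ times with parameters $(\epsilon/R,\delta/R)$. Run $i$ produces $\hat s^i$ from the rules $\Phi^i_{rv}(\cdot,\cdot\,;\hat s^{i-1})$, where $\hat s^0=s^0$. Privacy follows by composition. With probability at least $1-\delta$, for all $i,r,v$,
$$\big|\hat s^i_{rv}-\Phi^i_{rv}(x_r,x_v;\hat s^{i-1})\big|\le\frac{CR\log^{7/2}(nR/\delta)}{\epsilon\sqrt{\min(d_r,d_v)}}. \tag{5}$$
By (2), the error at depth $i$ is at most this quantity plus the largest error at depth $i-1$ among the entries that the rule reads. Induction gives both the general and the local statement. □

**Proof of Theorem 2**

PROOF. We may assume $1\le D\le n$. Truncate each list to its first $D$ entries in a fixed order of $V$. One edit becomes at most two edits, passing through an admissible graph. By group privacy it suffices to treat admissible graphs with all $D_v=D$, after changing $\epsilon$ and $\delta$ by constant factors.

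Run the mechanism in $w$ phases, each with parameters $(\epsilon/w,\delta/w)$ and all widths equal to $H=\lambda wD$. Each phase starts from the *original* versions of the unanswered queries. We use the same $k$ and $\lambda$ throughout; the lemmas need $k$ only as an upper bound on the number of queries.

In phase 1, a query's scope consists of its nodes as singletons. A query that is set aside has two linked blocks in its scope, and for the next phase we replace them by their union. So in phase $i$ each scope partitions the query's nodes into at most $w-i+1$ blocks. No query is set aside in phase $w$.

Define
$$P=D^{2/(3^{w-1}+1)},\qquad m_i=P^{(3^{i-1}-1)/2}.$$
Then $m_1=1$, $m_{i+1}=Pm_i^3$ and $m_w=D/P$. For $i<w$ we have $Pm_i^2\le D$, and we use the cap $t_i=\lceil D/(Pm_i^2)\rceil\le2D/(Pm_i^2)$. Let $t_w=1$.

Suppose each node is in at most $\mu_i$ blocks in phase $i$, starting from $\mu_1=1$. A block of phase $i+1$ is an old block or the union of two linked blocks. By Lemma 1(b), we may take
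$$\mu_{i+1}=\mu_i(1+w\Lambda H/t_i).$$
The algorithm stops if this bound fails. That event is public, so stopping does not affect privacy. By induction, $\mu_i\le m_i\lambda^{O(w)}$ up to constants depending on $w$.

For $i<w$, the right side of (3) is at most $\lambda^{O(w)}m_i^2t_iD/\epsilon^2$. In phase $w$ all scopes have one block, so the requirement is at most $\lambda^{O(w)}m_wD/\epsilon^2$. Both are $\lambda^{O(w)}D^2/(P\epsilon^2)$, up to such constants. Thus $\sigma=O_w(\lambda^{O(w)}D/(\epsilon\sqrt P))$ suffices in every phase. Composition gives privacy, and Lemma 1(a) gives the error. □

## C. PROOFS FOR SPECIFIC UTILITIES

**Proof of Corollary 2**

PROOF. We first check (2). Each $\Gamma$ takes values in $[0,1]$ and is 1-Lipschitz in $s$. It remains to change one list, say from $A$ to $A'$. The cases with an empty list are immediate. Put $\alpha=|A\setminus A'|$ and $\beta=|A'\setminus A|$. Both $\alpha/|A|$ and $\beta/|A'|$ are at most $J(A,A')$.

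The uniform distributions on $A$ and $A'$ have total variation distance $\max(\alpha/|A|,\beta/|A'|)$. This settles averaging. It also settles transport, by composing a coupling with an optimal coupling of these two distributions.

For matching, let $X,X'$ be the optimal weights and $M,M'$ the denominators. Then $X\le M$ and $X'\ge X-\alpha$. If $M'\le M$, then $X/M-X'/M'\le\alpha/|A|$. If $M'>M$, then $M'-M\le\beta-\alpha$, and
$$\frac XM-\frac{X'}{M'}\le\frac{M'-M+\alpha}{M'}\le\frac{\beta}{|A'|}.$$
Exchanging $A$ and $A'$ gives the reverse inequality.

Each $\Gamma$ is a maximum of nonnegative weighted sums of entries of $s$. The weights have row sums at most $1/|A|$ and column sums at most $1/|B|$. So if $|s_{ab}-s'_{ab}|\le E(a)+E(b)$ for all $a,b$, with $E\ge0$, the rule at $(r,v)$ changes by at most $\gamma((TE)(r)+(TE)(v))$. By (5), each run adds error at most $e(r)+e(v)$. Induction on the depth completes the proof. □

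## D. PROOFS FOR THE LOWER BOUNDS

### D.1 Making a Utility Exchangeable

Let $V=\{1,\dots,n\}$, and fix two disjoint subsets $V_1,V_2$ of size $\lfloor n/2\rfloor$.

Let $\vartheta\in\{1/100,1/2\}$ and $\ell\le100n^{1/3}$. A random $\ell$-subset of $V_1$ meets a fixed one in more than $\vartheta\ell$ points with probability at most $2^\ell(\ell/|V_1|)^{\vartheta\ell}\le n^{-\vartheta\ell/2}$. Greedy selection therefore gives the following, in either $V_1$ or $V_2$:

$(*)$ There are at least $n^{\vartheta\ell/2}$ subsets of size $\ell$ with pairwise intersections of size at most $\vartheta\ell$.

Choose $T_1,\dots,T_n\subseteq V_1$ of size $100d$ with pairwise intersections at most $d$, and let $T_0=\emptyset$. A *payload* is a tuple $P=(P_v)$ of $d$-subsets of $V_2$. Its graph $x(P)$ has lists
$$x_v=T_{v-1}\cup T_v\cup P_v.$$
These are the hard graphs.

CLAIM 2. *Let $g_{rv}(P)\in[0,1]$ be defined on a family of payloads, and suppose that*
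$$|g_{rv}(P)-g_{rv}(P')|\le\max_a|P_a\triangle P'_a|/d.$$
*Then some exchangeable resilient utility equals $\kappa g_{rv}(P)$ on each $x(P)$, where $\kappa=1/6060$. If the hypothesis holds with $|P_v\triangle P'_v|/d$ on the right, the utility can also be taken pairwise of depth two.*

PROOF. On these graphs $J(x_a,x'_a)\ge|P_a\triangle P'_a|/(202d)$. So $g/202$ extends to a resilient utility $f$ on all graphs. In the second case we take $f_{rv}$ to be a 1-Lipschitz function of $x_v$ alone.

Let $s(x)$ be the matrix with entries $1-J(x_a,x_b)$. Let $s^*$ be the symmetric matrix with $1$ on the diagonal, $1/2$ at $\{1,2\}$, $1/3$ at the other consecutive pairs, and $0$ elsewhere. The off-diagonal entries of $s(x(P))$ of these three kinds lie in
$$\left[\tfrac{100}{202},\tfrac{101}{199}\right],\qquad\left[\tfrac{100}{302},\tfrac{102}{297}\right],\qquad\left[0,\tfrac5{199}\right],$$
respectively. Hence $\|s(x(P))-s^*\|_\infty\le0.03$. Every permutation other than the identity changes some entry of $s^*$ by at least $1/6$. Define
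$$u_{rv}(x)=\frac13\max_\pi\Big(\tfrac1{10}f_{\pi(r)\pi(v)}(\pi x)-\big(\|s(\pi x)-s^*\|_\infty-0.03\big)_+\Big)_+ .$$

This utility is exchangeable because the maximum is over all permutations. It is resilient because $(1/10+2)/3\le1$. On $x(P)$ the identity has no penalty, and every other permutation has penalty at least $1/6-0.06>1/10$. So $u=f/30=\kappa g$ there. In the second case, $u_{rv}$ is a function of $x_v$ and the depth-one matrix $s(x)$, and it satisfies (2). □

### D.2 Pure Privacy

**Proof of Theorem 3**

PROOF. Let $m=\lfloor(d/4)\log_qn\rfloor$, so $(d/8)\log_qn\le m\le n$. By $(*)$, there are $d$-subsets $C_z\subseteq V_2$, indexed by $z\in\{1,\dots,q\}^m$, with $|C_z\triangle C_{z'}|\ge d$ for $z\ne z'$.

For each $z$, give nodes $1,\dots,q$ the payload $C_z$, and keep all other payloads fixed. Split the users into $m$ classes of size at most $2n/m$. For $r$ in class $j$, put $g_{rv}=1$ if $v=z_j$ and $g_{rv}=0$ otherwise. The second case of Claim 2 provides the utility.

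Fix the recommendations and draw $z$ uniformly. The average accuracy is a sum of $m$ independent variables in $[0,2/m]$, and its mean is at most $1/q$. By Hoeffding's inequality, it reaches $2/q$ with probability at most $e^{-m/(2q^2)}$.

Any two of the graphs differ by at most $2qd$ edits. Compare each with one fixed graph, using group privacy. For uniform $z$, the algorithm reaches average accuracy $2/q$ with probability at most
$$\exp\Big(2qd\epsilon-\frac m{2q^2}\Big)\le\exp\Big(-\frac{d\log_qn}{32q^2}\Big)\le\frac1q.$$
So its expected average accuracy is at most $3/q$ for some $z$. □

### D.3 Approximate Privacy

Let $N\le n$ be a power of two, and let $U$ be the $N\times N$ Hadamard matrix divided by $\sqrt N$. For $z\in\{-1,1\}^N$ put $F=Uz$.

Form $\lfloor n/N\rfloor$ disjoint teams of $N$ users; together they contain at least half the users. For the $j$th user $r$ of each team, and a parameter $\beta\in(0,1]$, put
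$$g_{r1}=\beta[F_j],\qquad g_{r2}=\beta[-F_j], \tag{6}$$
where $[\cdot]$ again clips to $[0,1]$. All other scores are zero. If $z$ and $z'$ differ in $h$ places, each score differs by at most $\beta\min(1,2h/\sqrt N)$.

CLAIM 3. *Suppose that flipping one coordinate of $z$ changes an algorithm's output distribution by at most $1/25$ in total variation. Then, for uniform $z$, its expected average regret for the scores (6) is at least $\beta/125$.*

PROOF. Fix a team. Let $\alpha_j=1$ if its $j$th user receives node 1, and $\alpha_j=-1$ otherwise. Put $y=U^{\mathsf T}\alpha$, so $\|y\|_2^2=N$.

Let $\bar z_i=\mathbb E(z_i\mid\alpha)$. Then $\mathbb E|\bar z_i|$ is the total variation distance between the laws of $\alpha$ given $z_i=1$ and given $z_i=-1$. So $\mathbb E\bar z_i^2\le1/25$. By Cauchy–Schwarz,
$$\mathbb E\langle\alpha,F\rangle=\mathbb E\langle y,\bar z\rangle\le N/5.$$

Now let $j$ be uniform as well. Since $\mathbb EF_j^2=1$ and $\mathbb EF_j^4\le3$, Hölder's inequality gives $\mathbb E|F_j|\ge1/\sqrt3$. Let $I$ indicate that $\alpha_jF_j<0$. Then
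$$\mathbb E(I|F_j|)\ge\tfrac12\big(1/\sqrt3-1/5\big)\ge0.18.$$
Write $|F_j|=\min(1,|F_j|)\max(1,|F_j|)$. The second factor has second moment at most $2$, so Cauchy–Schwarz gives $\mathbb E(I\min(1,|F_j|))\ge0.18^2/2$. The $j$th user's regret is at least $\beta I\min(1,|F_j|)$. Averaging over all users loses at most a factor of two. □

Under $(\epsilon,\delta)$-privacy with $\delta\le\epsilon$, one edit changes the output distribution by at most $2\epsilon$ in total variation. We store $d$ bits in a node's payload by choosing one element from each of $d$ fixed disjoint pairs in $V_2$. Changing a stored bit takes two edits.

**Proof of Theorem 4**

PROOF. Let $N$ be the largest power of two that is at most $d$. Store $z$, padded to $d$ bits, at nodes 1 and 2, and keep all other payloads fixed. With $\beta=\sqrt N/d\ge1/\sqrt{2d}$, the scores (6) satisfy the second case of Claim 2. Flipping one coordinate takes four edits, and $8\epsilon\le1/25$. Claim 3 gives expected average regret at least $\kappa\beta/125$ for some $z$. □

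**Proof of Theorem 5**

PROOF. We store parity checks of $z$ at every scale. Flipping one coordinate will take few edits, yet any change large enough to affect the scores will rewrite a constant fraction of some list.

Let $N$ be a power of four with $n^{2/3}\le N<4n^{2/3}$, and let $\Delta=2\log_2N$. For each power of two $\tau$ with $\sqrt N\le\tau\le N$, we need a matrix $M_\tau$ over $\mathbb F_2$ with $256\Delta\tau$ rows and $N$ columns. Each column must have $\Delta$ ones, and
$$|M_\tau y|\ge\Delta|y|/2\quad\text{whenever }|y|\le\tau, \tag{7}$$
where $|\cdot|$ is Hamming weight.

To obtain it, split the rows into $\Delta$ equal groups, and let each column choose one random row in each group. Fix $h\le\tau$ columns and reveal their $\Delta h$ choices in order. Each choice repeats an earlier row with conditional probability at most $1/256$. More than $\Delta h/4$ repeats occur with probability at most $2^{\Delta h}256^{-\Delta h/4}=N^{-2h}$. Otherwise at least $\Delta h/2$ rows are chosen exactly once. Since $\sum_{h\ge1}N^hN^{-2h}<1$, some matrix satisfies (7).

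View $z$ as a binary vector. Cut each $M_\tau z$ into pieces of $d$ bits, padding the last piece, and store each piece at its own node. Since $d\le\tau$, scale $\tau$ uses at most $512\Delta\tau/d$ nodes. The total over all scales is less than $n$. The remaining payloads are fixed.

Suppose $z$ and $z'$ differ in $h\ge1$ places, and let $\tau$ be the smallest scale with $\tau\ge h$. By (7), some node $a$ of that scale has
$$|P_a\triangle P'_a|/d\ge h/(512\tau).$$
Either $\tau=\sqrt N$ or $h>\tau/2$. In both cases $\min(1,2h/\sqrt N)\le2h/\tau$. So with $\beta=1/1024$, the scores (6) satisfy the first case of Claim 2.

Flipping one coordinate changes $\Delta$ stored bits at each of at most $\log_2N$ scales. This takes at most $4\log_2^2n$ edits, and changes the output distribution by at most $8\epsilon\log_2^2n\le1/25$. Claim 3 gives expected average regret at least $\kappa\beta/125$ for some $z$, which is an absolute constant. □
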